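# Identifiability of AR Latent-variable Graphical Models without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the manifest spectral density of a Gaussian autoregressive process of order $n$ determines its graph and its $l$ latent variables. For generic parameters, $l\le n$ and sufficiently many manifest variables, it does so if and only if no manifest node is adjacent to all the others. For larger $l$ we place the threshold between $2n\rho$ and $(2n+1)\rho$, where $\rho$ is a density of the missing edges, provided these are not concentrated on few nodes. Neither sparsity nor incoherence is assumed. We also give root-$N$ consistent estimators, one of which runs in polynomial time on sparse graphs.

## I. Introduction

A latent-variable graphical model explains the dependence among manifest variables by a graph and a few hidden variables. Zorzi and Sepulchre [1] posed the problem of recovering such a model when the joint process is autoregressive (AR). Following the static theory of [2], they split the inverse manifest spectrum into a sparse and a low-rank term. They give conditions under which their convex programs have unique solutions, but leave open when the manifest process determines the model that generated it.

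The available answers rest on incoherence or transversality of the two terms. This is so in [2], in the frequency-domain method of [3], and in the local identifiability theorem of [4] for chain graphs. The model of [5] has a rational low-rank term, as ours does, and its guarantee assumes incoherence and an accurate estimate of the graph. For directed first-order models, [6] uses non-Gaussian noise or the absence of feedback. Transversality at a single frequency already forces every manifest node to have at least $l$ non-neighbors.

We show that AR latent variables are identifiable under much weaker conditions. When $l\le n$ and the number of nodes exceeds an explicit bound, one non-neighbor per node is necessary and sufficient. Thus a complete graph with a perfect matching removed is identifiable. For general $l$, the number of non-neighbors needed is of order $l/n$. The results are global, and neither the graph nor $l$ is known in advance. The extra information lies in the poles of the inverse manifest spectrum.

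Several ideas come from rigidity theory, whose link with low-rank matrices is described in [7]. We differentiate the equations relating a generic model to a competitor, as in [8]. We obtain global uniqueness from local uniqueness in one more dimension [9], or with one node fewer [10], and recover the graph by comparing dimensions [11]. The ambiguity treated in Section IV is related to the structure-preserving transformations of [12]. Lemma 4.2 is a shift-invariance argument of the kind used in blind identification [13].

Section II states the main theorems. Sections III and IV remove the two possible ambiguities and prove the theorems. Section V treats estimation, and Section VI gives examples. The longer proofs are collected in the Appendix.

### Notation

The order $n\ge1$ is fixed, and $\nu=2n+1$. Let $\mathcal L$ be the complex space of pseudo-polynomials $\sum_{|k|\le n}a_kz^k$. We write $A^*(z)=A(z^{-1})^T$, without conjugation, and $\mathcal Q_l=\{D\in\mathcal L^{l\times l}:D=D^*\}$. Put
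$$w=\dim\mathcal Q_l=nl^2+l(l+1)/2 .$$
The columns of $A,B,C$ are $a_i,b_i,c_i$, and $B_Y$ keeps the columns indexed by $Y$.

An object is *generic over* a countable field $\mathbf k\subset\mathbb C$ if its free coefficients are algebraically independent over $\mathbf k$. The default field is $\mathbb Q$, and almost every real parameter is generic. We use three standard facts.

- Any two tuples of equal length that are generic over $\mathbf k$ are related by a $\mathbf k$-automorphism of $\mathbb C$.
- The fixed field of these automorphisms is $\mathbf k$.
- For a tuple $v$, the vectors $\partial v$, with $\partial$ a $\mathbf k$-derivation of $\mathbb C$, form a space of dimension $\operatorname{trdeg}_{\mathbf k}v$.

## II. Problem Formulation

### A. AR Latent-variable Graphical Models

Consider a zero-mean stationary Gaussian AR process of order $n$, with $m$ manifest components indexed by $V$ and $l\geq1$ latent components. Its inverse spectral density is
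$$\Phi^{-1}=\begin{bmatrix}\Sigma&B^*\\ B&D\end{bmatrix}\in\mathcal Q_{m+l},$$
which has real coefficients and is positive definite on the unit circle. Manifest components $i$ and $j$ are conditionally independent given all the others exactly when $\Sigma_{ij}=0$ [14]. The manifest spectral density $\Phi_m$ satisfies
$$K:=\Phi_m^{-1}=\Sigma-\Lambda,\qquad \Lambda=B^*D^{-1}B. \tag{1}$$

Let $E$ be a graph on $V$, and let $F$ be its complement, whose edges we call *pairs*. Denote by $\Theta(E,l)$ the set of models $\theta=(\Sigma,B,D)$ with $\Sigma_{ij}=0$ for $ij\in F$. It is open in a real space of dimension
$$p(E)=m(n+1)+\nu|E|+\nu lm+w .$$
A constant invertible change of latent coordinates gives the *equivalent* model $(\Sigma,T^TB,T^TDT)$.

**Definition 2.1.** We call $(E,l)$ *identifiable* if the following holds for every generic $\theta\in\Theta(E,l)$. Any $\theta'\in\Theta(E',l')$ with the same $\Phi_m$ has $l'\ge l$. If moreover $l'=l$ and $|E'|\le|E|$, then $E'=E$ and $\theta'$ is equivalent to $\theta$.

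No genericity is required of $\theta'$.

*Remark 2.1.* After posing the problem for a joint AR process, [1] takes $\Lambda$ to be a pseudo-polynomial. That subclass has measure zero in $\Theta(E,l)$, and our theorems do not apply to it. There $\Lambda=G^*G$, with $G$ a polynomial of degree $n$. A column of $G$ has $l(n+1)$ coefficients and each pair imposes $\nu$ linear equations on it, so every node needs more than $l/2$ non-neighbors, however large $n$ is.

### B. Main Results

Let $\delta$ be the minimum degree of $F$. Let $e(X)$ count the pairs with at least one end in $X$, and set
$$\rho=\min_{\emptyset\ne X\subseteq V}\frac{e(X)}{|X|},\qquad\text{so that}\quad \delta/2\le\rho\le\delta .$$

**Theorem 2.1.** *Let $l\le n$ and $m>3w$. Then $(E,l)$ is identifiable if and only if no node of $E$ is adjacent to all the others.*

**Theorem 2.2.** *If $l>(2n+1)\rho$, then $(E,l)$ is not identifiable. It is identifiable in each of the following cases, where $d=\lceil l/n\rceil$.*

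*(a) $3\le l<2n\rho$ and, whenever at most $w$ nodes are deleted, some set $X$ of remaining nodes contains more than $l|X|/(2n)$ pairs.*

*(b) $\delta\ge d+1$ and $m>(d^2+d+1)w$.*

*(c) $\delta\ge l+1$.*

Case (a) matches the necessary condition up to the factor $1+1/(2n)$. Section VI shows that its second hypothesis cannot be dropped.

## III. Static Shifts of the Latent Variables

Let $C$ be a constant $l\times m$ matrix. Subtracting $C$ times the manifest vector from the latent vector leaves $\Phi_m$ unchanged and gives the model
$$(\Sigma+C^TB+B^*C+C^TDC,\;B+DC,\;D). \tag{2}$$
To first order, the entries of $\Sigma$ on $F$ change by $J_B(C)$, where
$$J_A(C)=(c_i^Ta_j+a_i^*c_j)_{ij\in F}\in\mathcal L^F .$$
Each pair is listed once, in a fixed order. We use the same notation for subgraphs of $F$, and for any number of rows.

**Proposition 3.1.** *If $l>\nu\rho$, every generic $\theta\in\Theta(E,l)$ shares its manifest spectrum with a continuum of inequivalent models in $\Theta(E,l)$.*

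**Lemma 3.1.** *If $l-1<2n\rho$, then $J_B$ is injective for generic $B$.*

Appendices A and B contain the proofs.

Call a nonempty graph *firm* if, for generic $B$, the map $J_B$ is injective and
$$J_A(C)\in\operatorname{im}J_B\ \text{ for all }A\text{ with entries in }\mathcal L\quad\Longrightarrow\quad C=0. \tag{3}$$

**Corollary 3.1.** *The graph $F$ is firm if $l<2n\rho$. It is also firm if $l\le n$ and $\delta\ge1$.*

*Proof.* Let $l<2n\rho$, and append a generic row $a$ to $B$. Lemma 3.1 with $l+1$ rows shows that $J_B$ is injective, and that $J_a(u)\in\operatorname{im}J_B$ forces the constant row $u$ to vanish. Taking for $A$ a matrix whose only nonzero row is $a$ gives (3).

Now let $l\le n$ and $\delta\ge1$. Firmness can be checked on each connected component. A component with at least three nodes has $\rho\ge2/3$, so the first case applies. A single pair has $\rho=1/2$, so $J_B$ is injective. If $C\ne0$, then $J_A(C)$ ranges over all of $\mathcal L$, whereas $\dim\operatorname{im}J_B=2l<\nu$. ∎

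## IV. Recovery of the Latent Dynamics

### A. Poles of the Inverse Spectrum

Fix a generic $(B,D)$. The coefficients $D_{\pm n}$ are invertible, and $\det D$ has $2nl$ simple zeros $\zeta\in\mathbb C^\times$, in reciprocal couples. Diagonal matrices show that these properties are generic and that the zeros have transcendence degree $nl$. Choose left null vectors $q_\zeta$ of $D(\zeta)$, algebraic over $\mathbb Q(D)$. Since $D(1/\zeta)=D(\zeta)^T$,
$$\operatorname{Res}_\zeta D^{-1}=\gamma_\zeta\,q_{1/\zeta}q_\zeta^T,\qquad\gamma_\zeta\ne0. \tag{4}$$
By genericity, no entry of $q_\zeta^TB(\zeta)$ vanishes, so $K$ has a pole at every $\zeta$. A model with $l'$ latent variables gives at most $2nl'$ poles in $\mathbb C^\times$. This proves the requirement $l'\ge l$ of Definition 2.1.

A *rival* is a couple $(B',D')\in\mathcal L^{l\times m}\times\mathcal Q_l$ with $\det D'\not\equiv0$, such that $B'^*D'^{-1}B'-\Lambda$ lies in $\mathcal Q_m$ and its entries on $F$ have coefficients in $\mathbb Q$. A model in $\Theta(E,l)$ with the same spectrum gives a rival for which these entries vanish. We allow complex rivals and nonzero entries in order to recover the graph later.

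**Lemma 4.1.** *For any rival:*

*(i) $\det D'$ has the same simple zeros as $\det D$, and $D'_{\pm n}$ are invertible.*

*(ii) Its null vectors can be scaled so that $q_\zeta'^TB'(\zeta)=q_\zeta^TB(\zeta)$. Then (4) holds for $D'$ with the same $\gamma_\zeta$.*

*(iii) The algebraic closure $\mathbf k$ of $\mathbb Q(D,D',(q'_\zeta))$ has transcendence degree at most $w$ over $\mathbb Q(D)$.*

See Appendix C for the proof.

The rival is *aligned* if $q'_\zeta=Tq_\zeta$ for all $\zeta$ and one constant matrix $T$. In that case $D'^{-1}=TD^{-1}T^T$, because both sides have the same residues and vanish at $0$ and $\infty$. In particular, $T$ is invertible.

**Lemma 4.2.** *Let $Y\subseteq V$ satisfy $(n+1)|Y|\ge l$. Put $f=B_Y^*D^{-1}$, $f'=B_Y'^*D'^{-1}$ and $\mathcal U=f\mathcal L^l$.*

*(i) Multiplication by $f$ is injective on $\mathcal L^l$.*

*(ii) $\bigcap_{|k|\le n}z^k\mathcal U=f\mathbb C^l$, and this space contains no nonzero constant vector.*

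*(iii) If $f'\mathcal L^l\subseteq\mathcal U$, the rival is aligned.*

See Appendix D for the proof.

### B. Comparison of Two Models

Suppose that $b\in\mathcal L^l$ satisfies $q_\zeta^Tb(\zeta)=0$ for all $\zeta$. Then $D^{-1}b$ has no pole on the Riemann sphere, so it is constant. Hence the map $b\mapsto(q_\zeta^Tb(\zeta))_\zeta$ has kernel $D\mathbb C^l$ and is onto $\mathbb C^{2nl}$. The same holds for $D'$. Therefore
$$\mathcal H=\{(b,b')\in\mathcal L^l\times\mathcal L^l:\ q_\zeta^Tb(\zeta)=q_\zeta'^Tb'(\zeta)\ \text{for all }\zeta\}$$
has dimension $(\nu+1)l$ and projects onto both factors. On $\mathcal H$ define
$$Q\big((a,a'),(b,b')\big)=a'^*D'^{-1}b'-a^*D^{-1}b .$$
The residues cancel, so $Q$ takes values in $\mathcal L$. Both $\mathcal H$ and $Q$ are defined over $\mathbf k$. The two models give a point $h=(B,B')\in\mathcal H^V$, and $Q(h_i,h_j)$ has rational coefficients for $ij\in F$.

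For $g,\tilde g\in\mathcal H^V$ put
$$\mathsf Q(g,\tilde g)=\big(Q(g_i,\tilde g_j)+Q(\tilde g_i,g_j)\big)_{ij\in F}.$$
This form is symmetric, and
$$\mathsf Q\big((A,A'),(DC,0)\big)=-J_A(C),\qquad \mathsf Q\big((A,A'),(0,D'C)\big)=J_{A'}(C). \tag{5}$$

**Lemma 4.3.** *Restrict $\mathsf Q$ to a subgraph with node set $V'$. Let $g=(A,A')\in\mathcal H^{V'}$ be such that $Q(g_i,g_j)$ has rational coefficients on every pair of the subgraph. Then*
$$\operatorname{rank}\mathsf Q(g,\cdot)\le(\nu+1)l|V'|-\operatorname{trdeg}_{\mathbf k}A .$$
*If $A$ is generic over $\mathbf k$ and the subgraph is firm, then $\operatorname{im}\mathsf Q(g,\cdot)=\operatorname{im}J_A$.*

*Proof.* Every $\mathbf k$-derivation satisfies $\partial g\in\mathcal H^{V'}$ and $\mathsf Q(g,\partial g)=0$. This gives the bound. In the second case the bound equals $l|V'|=\operatorname{rank}J_A$, and the image contains $\operatorname{im}J_A$ by (5). ∎

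**Proposition 4.1.** *Every rival is aligned if one of the following holds.*

*(A1) Whenever at most $w$ nodes are deleted, the rest of $F$ contains a firm subgraph. If $l\le2$, we require this subgraph to be a single pair.*

*(A2) There is a partition $V=V_0\cup V_1$ with $|V_1|>w$, such that $J_B$ is injective for the graph induced on $V_0$, and each node of $V_1$ has at least $l/(n+1)$ $F$-neighbors in $V_0$.*

*(A3) $\delta\ge l+1$.*

Appendix E contains the proof.

**Proposition 4.2.** *If $F$ is firm, an aligned rival is equivalent to $(B,D)$ through a complex invertible $T$.*

*Proof.* Replace the rival by $(T^TB',T^TD'T)$. Then $D'=D$ and $q'_\zeta=q_\zeta$, so $B'=B+DC$ for a constant $C$. The field $\mathbf k$ is now algebraic over $\mathbb Q(D)$, and Lemma 4.3 gives $\operatorname{im}\mathsf Q(h,\cdot)=\operatorname{im}J_B$. Since $h=(B,B)+(0,DC)$, equation (5) gives $\mathsf Q(h,(A,A))=J_A(C)$ for every $A$. By (3), $C=0$. ∎

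### C. Recovery of the Graph

Write $\mathbb Q(K)$ for the field generated by the values of $K$ at rational points.

**Proposition 4.3.** *Let $m\ge l$, and suppose that every rival is equivalent to $(B,D)$. Then $(E,l)$ is identifiable, and $\operatorname{trdeg}\mathbb Q(K)=p(E)-l^2$ for generic $\theta$.*

Appendix F contains the proof.

*Proof of Theorem 2.1.* If $\delta=0$, then $\rho=0$ and Proposition 3.1 applies.

Let $\delta\ge1$, so that $F$ is firm. Take a maximal matching in $F$. If it has more than $w$ pairs, (A1) holds. Otherwise let $V_0$ be the set of matched nodes. Then $|V_1|\ge m-2w>w$, and by maximality every node of $V_1$ has an $F$-neighbor in $V_0$. Corollary 3.1 gives injectivity on $V_0$, so (A2) holds. Propositions 4.1–4.3 finish the proof. ∎

*Proof of Theorem 2.2.* The negative statement is Proposition 3.1. In all three positive cases $m\ge l$ and $l<2n\rho$, so $F$ is firm. It remains to check a hypothesis of Proposition 4.1.

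(a) Choose $X$ minimal under inclusion. For nonempty $X'\subseteq X$, the set $X\setminus X'$ contains at most $l|X\setminus X'|/(2n)$ pairs. Hence more than $l|X'|/(2n)$ pairs inside $X$ meet $X'$. By Corollary 3.1 the graph induced on $X$ is firm, which gives (A1).

(b) Let each node select $d+1$ of its $F$-neighbors. Join two nodes when some node selects both. This auxiliary graph has average degree at most $d(d+1)$. By Turán's bound it has an independent set $V_1$ with $|V_1|\ge m/(d^2+d+1)>w$. Every node then has at least $d$ $F$-neighbors in $V_0=V\setminus V_1$. The graph induced on $V_0$ has $2n\rho\ge nd\ge l$, so Lemma 3.1 gives (A2).

(c) This is (A3). ∎

## V. Identification from Data

Suppose that $N$ consecutive manifest samples are available, together with a bound $\bar l\ge l$. Put $\mu=n(m+\bar l)$ and let $r=(R_0,\dots,R_{2\mu})$ collect the manifest covariance lags. The covariance sequence has a realization of order at most $\mu$, so $K$ is computed from $r$ by rational operations [16]. The sample lags satisfy $\hat r-r=O_P(N^{-1/2})$.

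We call an estimator *root-$N$ consistent* if it returns the true $l$ and $E$ with probability tending to one, and its output is equivalent to a model within $O_P(N^{-1/2})$ of $\theta$.

### A. A Closed-form Procedure

Let $\kappa$ be the maximum degree of $E$, and let $s=\lceil l/(n+1)\rceil$. The procedure takes $K$ as input and does not use $\kappa$.

1. Obtain $l$ by dividing the number of poles of $K$ in $\mathbb C^\times$ by $2n$.
2. Choose $\lfloor m/s\rfloor$ disjoint sets $Y$ of $s$ nodes. For each $Y$, cut the other nodes into as many blocks of size $\nu l+1$ as possible. Find a block whose columns $K_{Yj}$ are linearly dependent over $\mathbb R$, and let $\mathcal U$ be their span.
3. Compute a basis $f$ of $\bigcap_{|k|\le n}z^k\mathcal U$. For each $j\notin Y$ with $K_{Yj}\in\mathcal U$, solve $fb_j=-K_{Yj}$ in $\mathcal L^l$.
4. Change each basis $f$ so that its vectors $b_j$ agree, on common nodes, with those obtained from the first set $Y$. Assemble $B$.
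5. Solve $fD=B_Y^*$ in $\mathcal L^{l\times l}$, and set $\Sigma=K+B^*D^{-1}B$.

**Proposition 5.1.** *Let $\theta$ be generic and $m\ge s+(s\kappa+1)(\nu l+1)$. Starting from $r$, the procedure returns $\theta$ up to equivalence, using a number of arithmetic operations polynomial in $m,n,\bar l$. Run on $\hat r$, with each test $x=0$ replaced by $|x|\le N^{-1/4}$, it is root-$N$ consistent.*

### B. Minimum-distance Estimation

Let $\mathcal M(E',l')$ be the set of vectors $r$ produced by $\Theta(E',l')$. Consider those $(E',l')$ with $l'\le\bar l$ for which this set lies within $N^{-1/4}$ of $\hat r$. Select the least $l'$, and then the fewest edges. Return a model that attains the distance to within $1/N$.

**Proposition 5.2.** *Under any sufficient condition of Theorem 2.1 or 2.2, this estimator is root-$N$ consistent at every generic $\theta$.*

The two propositions are proved in Appendices G and H. We make no claim of computational efficiency for the second estimator.

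## VI. Examples

### A. Dense and Sparse Graphs

For $n=l=1$, Theorem 2.1 decides every graph with $m\ge7$. In particular, $F$ may be a perfect matching. A static model with one latent variable needs an odd cycle in every component of $F$ [15].

If $F$ is $\delta$-regular, then $\rho=\delta/2$, and deleting $w$ nodes removes at most $\delta w$ pairs. Thus $(E,l)$ is identifiable for $3\le l<n\delta$ once $m>2n\delta w$. It is not identifiable for $l>(n+\tfrac12)\delta$.

If $E$ is empty, case (c) allows $l\le m-2$ already for $n=1$. A parameter count at a single frequency allows only $l\le m-\sqrt m$.

### B. Pairs Concentrated on One Node

Let $n=4$, $l=7$, $m>8$, and let $F$ be a star centered at node 1. Then $l<2n\rho$, but $(E,l)$ is not identifiable.

Indeed, $(b_1,D)$ has $287$ real parameters. Fix the zeros of $\det D$ and the residues of $\Lambda_{11}$, which costs $28$ parameters each. Fix also $b_1^*D^{-1}\mathcal L^l$. This is a $63$-dimensional subspace of the $65$-dimensional space of rational functions with the permitted poles, so it costs $126$ parameters. At least $105$ parameters remain, and equivalence accounts for only $l^2=49$.

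For any nearby $(b_1',D')$ with the same data, choose $b_j'$ so that $\Lambda'_{1j}=\Lambda_{1j}$. The residues of $\Lambda'$ and $\Lambda$ have rank one and share their first row and column, so they agree. Hence $(\Sigma+\Lambda'-\Lambda,B',D')$ lies in $\Theta(E,l)$ and has the same manifest spectrum.

## VII. Conclusions

For generic AR models, identifiability is governed by the missing edges, and each of them supplies $2n+1$ equations. This gives an exact graphical criterion when $l\le n$ and $m>3w$. For larger $l$ and well-spread missing edges, it gives a threshold that is sharp up to the factor $1+1/(2n)$. The range $2n\rho\le l\le(2n+1)\rho$ remains open in general, as do an exact criterion for small $m$ and finite-sample error bounds.

## Appendix

### A. Proof of Proposition 3.1

Choose $X$ with $l|X|>\nu e(X)$, and let $C$ be real with columns supported on $X$. The model (2) lies in $\Theta(E,l)$ exactly when $\nu e(X)$ polynomial equations in $C$ hold. Their differential at $C$ is a restriction of $J_{B+DC}$. Since $B$ is generic, its rank is maximal at $C=0$, and hence constant nearby. The solutions near $0$ therefore form a manifold of positive dimension.

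An equivalence between two of these models satisfies $T^TDT=D$. Such a $T$ is $D_0$-orthogonal and commutes with $D_0^{-1}(D_1+D_1^T)$, which has distinct eigenvalues. So there are only finitely many such $T$. ∎

### B. Proof of Lemma 3.1

*Step 1.* We construct node potentials. Let $\chi(x)=\max\{-n,\min\{x,n\}\}$, and choose $\lambda$ with $l-1<\lambda<2n\rho$. For $t\in[0,\infty)^V$ set
$$\Psi(t)=\sum_{ij\in F}\Big(n(t_i+t_j)+\int_0^{t_i-t_j}\chi\Big)-\lambda\sum_it_i .$$
The term of the pair $ij$ is at least $2n\max\{t_i,t_j\}-n^2/2$. Moreover,
$$\sum_{ij\in F}\max\{t_i,t_j\}=\int_0^\infty e(\{i:t_i>x\})\,dx\ge\rho\sum_it_i .$$
Hence $\Psi$ is coercive and has a minimizer, at which all partial derivatives are nonnegative. After a small perturbation, no difference $t_i-t_j$ with $i\ne j$ is an integer, and
$$\sum_{j:\,ij\in F}\big(n+\chi(t_i-t_j)\big)>l-1\qquad\text{for all }i. \tag{6}$$

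*Step 2.* The scalar equations of $J_B(C)=0$ are
$$c_i^Tb_{j,k}+c_j^Tb_{i,-k}=0,\qquad ij\in F,\ |k|\le n.$$
Take $b_{j,k}=\varepsilon^{t_j+k/2}\beta_{j,k}$, where any $l$ of the vectors $\beta_{j,k}\in\mathbb R^l$ are independent. Divide each equation by its dominant power of $\varepsilon$, and let $\varepsilon\to0$. The limit is $c_i^T\beta_{j,k}=0$ if $k<t_i-t_j$, and $c_j^T\beta_{i,-k}=0$ otherwise.

At least $n+\chi(t_i-t_j)$ values of $k$ are of the first kind. By (6), each $c_i$ is orthogonal to at least $l$ distinct vectors $\beta_{j,k}$, and so vanishes. Thus $J_B$ is injective for small $\varepsilon$, and hence for generic $B$. ∎

### C. Proof of Lemma 4.1

The matrix $B'^*D'^{-1}B'$ has a pole at each $\zeta$. Hence $z^{nl}\det D'$, a nonzero polynomial of degree at most $2nl$, vanishes at all $2nl$ of them. This gives (i).

The residue of $\Lambda$ at $\zeta$ is
$$\gamma_\zeta\big(q_{1/\zeta}^TB(1/\zeta)\big)^T\big(q_\zeta^TB(\zeta)\big).$$
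The rival has the same rank-one residue, with a factorization of the same form. This gives (ii).

The field $\mathbb Q(D')$ has transcendence degree at most $w$. The zeros have transcendence degree $nl$ and are algebraic over both $\mathbb Q(D')$ and $\mathbb Q(D)$. So $D'$ adds at most $w-nl$ to the transcendence degree of $\mathbb Q(D)$. By (4), one nonzero entry of $q'_\zeta$ then determines both $q'_\zeta$ and $q'_{1/\zeta}$. This adds at most $nl$ more, and proves (iii). ∎

### D. Proof of Lemma 4.2

We show that $f$ is injective on the larger space $\mathcal L^l+z\mathcal L^l$. Suppose $fb=0$. Taking residues gives $q_\zeta^Tb(\zeta)=0$ for all $\zeta$. Then $D^{-1}b$ has no finite pole and is $O(z)$ at infinity, so $D^{-1}b=c+zc'$ and $B_Y^*(c+zc')=0$.

This forces $c=c'=0$ when the columns of $B_Y^*$ are distinct members of $\{z^{2k-n}e_i:0\le k\le n,\ i\in Y\}$. Such a choice exists because $(n+1)|Y|\ge l$. It therefore forces $c=c'=0$ for generic $B$, and (i) follows.

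Suppose $z^kv=fa_k$ with $a_k\in\mathcal L^l$, for all $|k|\le n$. Injectivity gives $a_{k+1}=za_k$. Thus $z^{\pm n}a_0\in\mathcal L^l$, and $a_0$ is constant. The reverse inclusion in (ii) is clear. If $fc$ is constant for a constant $c$, its residues vanish, so $c\in D\mathbb C^l$. Since $D_n$ is invertible, $c=0$. This proves (ii).

Under the hypothesis of (iii), part (ii) gives $f'=fT^T$ for a constant $T$. Comparing residues by Lemma 4.1(ii) yields $q'_\zeta=Tq_\zeta$. ∎

### E. Proof of Proposition 4.1

By Lemma 4.1(iii),
$$\operatorname{trdeg}_{\mathbf k}B\ge\nu lm-w. \tag{7}$$

**Case (A1).** By (7), a transcendence basis over $\mathbf k$ chosen among the coefficients of $B$ omits at most $w$ of them. Delete the nodes carrying these coefficients. Restrict everything to the firm subgraph given by (A1), with node set $V'$. Now $B$ is generic over $\mathbf k$. Put $\mathcal I=\operatorname{im}J_B$, and fix a pair $ij$ of the subgraph.

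*Step 1.* There is a matrix $\tilde B$ with entries in $\mathcal L$ such that:

- $B=A_0\tilde B$ for a constant $A_0$;
- $\operatorname{im}J_{\tilde B}=\mathcal I$;
- $M(z)=[\,\tilde b_j(z)\ \ \tilde b_i(1/z)\,]$ has rank two on $\mathbb C^\times$, as do its coefficients $M_{\pm n}$.

For $l\ge3$, take $\tilde B=B$. Loss of rank at a given point of the sphere has codimension $l-1\ge2$, so generically it occurs nowhere.

For a single pair, let $v(z)$ stack $b_j(z)$ and $b_i(1/z)$. Its entries span $\mathcal I$ and have no common zero, and $v_{\pm n}\ne0$. Take $\tilde b_j(z)=(v(z);0)$ and $\tilde b_i(z)=(0;v(1/z))$.

*Step 2.* We construct a linear family of solutions. Consider the linear space
$$\mathcal N=\{g\in\mathcal H^{V'}:\operatorname{im}\mathsf Q(g,\cdot)\subseteq\mathcal I\}.$$
An element of $\mathcal N$ with first component zero has the form $(0,D'C)$, and (5) and (3) give $C=0$. So elements of $\mathcal N$ are determined by their first components.

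Let $A$ be a constant matrix of the size of $A_0$, generic over $\mathbf k(B)$. Then $A\tilde B$ is generic over $\mathbf k$, because it specializes to $B$. Some $\mathbf k$-automorphism sends $B$ to $A\tilde B$. It sends $h$ to a point $g$ with the same values of $Q$ on all pairs of the subgraph. Lemma 4.3 gives
$$\operatorname{im}\mathsf Q(g,\cdot)=\operatorname{im}J_{A\tilde B}\subseteq\mathcal I,$$
so $g\in\mathcal N$.

Such matrices $A$ are Zariski dense, and in particular they span the matrix space. Hence there is a linear map
$$A\mapsto g(A)=(A\tilde B,B'(A))\in\mathcal N,$$
defined for all $A$. The quadratic form $Q(g_i(A),g_j(A))$ is constant on a dense set, so it vanishes identically.

*Step 3.* Put $x=A\tilde b_j(z)$ and $y=A\tilde b_i(1/z)$, and define $x',y'$ in the same way from the columns of $B'(A)$. Their entries are linear forms in $A$ over $\mathbb C(z)$, and
$$y'^TD'^{-1}x'=y^TD^{-1}x .$$
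The $2l$ entries of $x,y$ are independent, and the partial derivatives of the right side with respect to $A$ have the same span as they do. The partial derivatives of the left side lie in the span of the $2l$ entries of $x',y'$. The two spans therefore coincide, and $x'=Px+P'y$ with $P,P'\in\mathbb C(z)^{l\times l}$.

Since $x'\in\mathcal L^l$ for every $A$, each vector $M\,(P_{\alpha\beta},P'_{\alpha\beta})^T$ has entries in $\mathcal L$. By the rank property of $M$, the matrices $P$ and $P'$ have no pole on the sphere, so they are constant.

Finally, $g_j(A)\in\mathcal H$ means that
$$q_\zeta^Tx(\zeta)=q_\zeta'^T\big(Px(\zeta)+P'y(\zeta)\big).$$
Here $x(\zeta)$ and $y(\zeta)$ are arbitrary, since $M(\zeta)$ has rank two. Thus $q_\zeta=P^Tq'_\zeta$. Comparing residues gives $D^{-1}=P^TD'^{-1}P$, so $P$ is invertible and the rival is aligned.

**Case (A2).** Suppose that the rival is not aligned. For $j\in V_1$, let $Y$ be its set of $F$-neighbors in $V_0$. Consider the map $(a,a')\mapsto f'a'-fa$ on $\mathcal H$. Projection to $a'$ is injective on its kernel, by Lemma 4.2(i), and does not map the kernel onto $\mathcal L^l$, by Lemma 4.2(iii). So the map has rank at least $l+1$.

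Keep only the components of $\mathsf Q(h,\cdot)$ indexed by pairs with an end in $V_0$. The resulting map is block triangular. The block of $V_0$ has rank at least $l|V_0|$ by (5), and the other diagonal blocks are the maps just considered. Hence
$$\operatorname{rank}\mathsf Q(h,\cdot)\ge lm+|V_1|>lm+w.$$
This contradicts Lemma 4.3 and (7).

**Case (A3).**

*Step 1.* We claim that $\delta\ge l$ implies $\operatorname{trdeg}\mathbb Q(K)\ge p(E)-l^2$ for generic $\theta$. It suffices to find one point at which the differential of $\theta\mapsto K$ has a kernel of dimension at most $l^2$. Take $D$ generic and $B=z^nU$, where $U$ is constant with all $l\times l$ minors nonzero.

Let $(\dot\Sigma,\dot B,\dot D)$ lie in the kernel. For $u\in\ker U$, differentiating (1) gives
$$\dot\Sigma u=z^{-n}U^TD^{-1}\dot Bu .$$
So $D^{-1}\dot Bu$ has no pole on the sphere and is constant. Hence $\dot\Sigma_ku=0$ for $k>-n$. Each row of $\dot\Sigma_k$ then lies in the row space of $U$ and has at least $l$ zeros, so it vanishes. Since $\dot\Sigma_{-n}=\dot\Sigma_n^T$, we obtain $\dot\Sigma=0$ and $\dot Bu=0$.

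Therefore $\dot B=z^nGU$, with $G$ a polynomial in $z^{-1}$, and the kernel equation becomes $\dot D=GD+DG^*$. A lowest term $G_{-k}z^{-k}$ with $k>0$ would give $\dot D$ the nonzero coefficient $G_{-k}D_{-n}$ at $z^{-n-k}$. So $G$ is constant, which proves the claim.

*Step 2.* We record a normalization. Suppose that a matrix $B'$ has $m'\ge l$ columns. An equivalence puts its $l\times\nu m'$ coefficient matrix in reduced row echelon form. If its rank is $k$, then at least
$$k^2+(l-k)\nu m'\ge l^2 \tag{8}$$
of its coefficients equal $0$ or $1$.

*Step 3.* Take $\Sigma$ generic over $\mathbb Q(B,D)$, with zeros on $F$. Let $\Sigma'$ be $\Sigma+B'^*D'^{-1}B'-\Lambda$ with its entries on $F$ set to zero. Fix a node $j$, restrict both models to $V\setminus\{j\}$, and normalize the restricted rival as in Step 2. Let $p_j$ be the parameter dimension of the restricted model.

The two restricted inverse spectra differ by a matrix with rational coefficients, so they generate the same field. By Step 1, it has transcendence degree at least $p_j-l^2$. By (8), the restricted rival generates a field of transcendence degree at most $p_j-l^2$, which contains the former. Hence the restricted rival is defined over the algebraic closure $\mathbf k_j$ of $\mathbb Q(\Sigma,B_{V\setminus\{j\}},D)$.

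Let $Y$ be the set of $F$-neighbors of $j$. The vector $\eta=f'b'_j-fb_j$ has rational coefficients. The affine space $\{b\in\mathcal L^l:fb+\eta\in f'\mathcal L^l\}$ is defined over $\mathbf k_j$ and contains $b_j$, which is generic over $\mathbf k_j$. So it is all of $\mathcal L^l$, and $f\mathcal L^l\subseteq f'\mathcal L^l$. Equality follows by dimension, and Lemma 4.2(iii) applies. ∎

### F. Proof of Proposition 4.3

Let $T_0$ be an invertible $l\times l$ submatrix of the coefficient matrix of $B$. An automorphism of $\mathbb C$ fixing $\mathbb Q(K)$ sends $(B,D)$ to a rival, and hence to an equivalent couple. If it also fixes $T_0$, it fixes $\theta$. So $\theta$ is defined over $\mathbb Q(K,T_0)$, and
$$\operatorname{trdeg}\mathbb Q(K)\ge p(E)-l^2 .$$

Let $\theta'\in\Theta(E',l)$ have the same $K$, with $|E'|\le|E|$. Normalize it as in (8). Apart from $l^2$ rational coordinates, it has $p(E')-l^2$ coordinates, and these generate a field containing $\mathbb Q(K)$. Hence $|E'|=|E|$, these coordinates are algebraically independent, and the displayed inequality is an equality.

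Suppose $ij\in E'\setminus E$. Some automorphism $\sigma$ adds $1$ to the constant coefficient of $\Sigma'_{ij}$ and fixes the other coordinates of $\theta'$. With $H=e_ie_j^T+e_je_i^T$, we have $\sigma K=K+H$, and so
$$\sigma\Lambda-\Lambda=\sigma\Sigma-\Sigma-H .$$
Thus $(\sigma B,\sigma D)$ is a rival, and the $(i,j)$ entry of $\sigma\Lambda-\Lambda$ is $-1$. But equivalent couples have the same $\Lambda$, a contradiction.

Therefore $E'=E$. Then $(B',D')$ is a rival, so $\theta'$ is equivalent to $\theta$. The matrix $T$ is real, because $T_0$ and $T^TT_0$ are real. ∎

### G. Proof of Proposition 5.1

For $j\notin Y$ we have $K_{Yj}=\Sigma_{Yj}-fb_j$, with $f=B_Y^*D^{-1}$. At most $s\kappa$ nodes are adjacent to $Y$ in $E$, so some block contains none of them. Its $\nu l+1$ columns are dependent and span $f\mathcal L^l$.

Suppose instead that a block contains a node $j$ adjacent to some $i\in Y$. By Lemma 4.2(ii), one can choose $\Sigma_{ij}$ with $\Sigma_{ij}e_i\notin f\mathcal L^l$. Set the other entries of $\Sigma$ between $Y$ and the block to zero, and let the other $\nu l$ vectors $b$ form a basis. The columns are then independent, so they are independent generically. In the same way, $K_{Yj}\in f\mathcal L^l$ exactly when $j$ has no neighbor in $Y$.

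By Lemma 4.2, step 3 therefore finds $f$, and all but at most $s(\kappa+1)$ columns of $B$, up to a change of basis. The bound on $m$ provides at least $\kappa+2$ sets $Y$, so every node is reached. It also provides at least $l$ common nodes for any two sets, which determines the changes of basis. Step 5 has a unique solution by Lemma 4.2(i).

All steps, including the computation of $K$ from $r$, use Gaussian elimination and univariate polynomial arithmetic of polynomial size. Each number computed in the exact run is a rational function of the input that is regular at $r$. At $\hat r$ it changes by $O_P(N^{-1/2})$. With probability tending to one, the thresholded run therefore follows the same branches, and its output has the stated accuracy. ∎

### H. Proof of Proposition 5.2

The matrix $K$ has $2nl$ simple poles with rank-one residues. It also has poles of order $n$ at $0$ and $\infty$, with invertible leading coefficients because the diagonal of $\Sigma$ is generic. So $K$, and hence $\Phi_m$, has McMillan degree $2n(m+l)$. The Hankel matrix $[R_{i+j-1}]_{i,j\le\mu}$ thus has rank $n(m+l)$ [16]. On the closure of $\mathcal M(E',l')$ its rank is at most $n(m+l')$. Hence $r$ lies outside these closures when $l'<l$.

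The sets $\mathcal M(E',l)$ are semialgebraic over $\mathbb Q$, by spectral factorization and the Yule–Walker equations. For $|E'|\le|E|$ they have dimension at most $p_0=p(E)-l^2$, by (8). Their frontiers (closure minus set) have dimension less than $p_0$ [17]. By Proposition 4.3, $\operatorname{trdeg}\mathbb Q(r)\ge p_0$, so $r$ lies in none of these frontiers. By identifiability, it lies in none of these sets with $E'\ne E$. All competing classes are therefore at positive distance from $r$, and the selection is correct with probability tending to one.

Consider the points of $\mathcal M(E,l)$ whose preimage is a single equivalence class having a representative with $T_0=I$. They form a semialgebraic set containing $r$, on which that representative is a semialgebraic function. Stratify $\mathcal M(E,l)$ over $\mathbb Q$, compatibly with this set, so that the function is $C^1$ on the strata of its domain [17].

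By its transcendence degree, $r$ lies in a stratum of dimension $p_0$ and in the closure of no other stratum. The representative is thus Lipschitz on $\mathcal M(E,l)$ near $r$. The lags of the returned model lie within $2\|\hat r-r\|+1/N$ of $r$, which completes the proof. ∎
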